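# Lower Bounds on the Regret of a Mistuned Switching-Rate

Claude

*Autonomous unpublished manuscript*

## Outline

[Monteleoni and Jaakkola, 2003] bound the log-loss regret of Fixed-share(α) against the hindsight-optimal rate α\* by $(T-1)D(\alpha^*\|\alpha)$. They also give a lower bound in terms of the normalized curvature $\beta^*\in[0,1]$ of the loss at α\*. For fixed $\beta^*<1$ and fixed $\alpha\ne\alpha^*$, that lower bound becomes negative as $T$ grows.

We study how much regret the curvature forces when $0<\alpha^*<1$, and prove the following.

- **A lower bound linear in $T$.** For fixed α, α\* and $n$ experts, $\beta^*\ge1-c/n$ forces at least half of the upper bound on every sequence. Here $c>0$ depends on the two rates.
- **Matching sequences.** If the log-odds of the rates differ by at most 1, the regret can stay bounded with $\beta^*=1-O(1/n)$. So the lower bound, unlike the upper bound, must depend on $n$.
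- **A closed form for two experts.** It holds with equality on explicit sequences when β\* is close enough to 1.
- **A lower bound for transition matrices** with positive entries.

The main tool is a moment inequality for non-stationary Markov chains in terms of the true variance.

## Online Learning Framework

- There are $n\ge2$ experts and $T\ge2$ rounds. Put $N=T-1$.
- Expert $i$ has loss $L(i,t)\in[0,\infty]$ in round $t$, and we call $e^{-L(i,t)}$ its weight. Losses are arbitrary, except that each round has a finite one.
- A path $s=(i_1,\dots,i_T)$ has weight $\phi(s)=\prod_te^{-L(i_t,t)}$.
- The Bayesian learner with transition matrix Θ has cumulative loss
$$L_T(\Theta)=-\log\sum_s\phi(s)\,\frac1n\prod_{t=1}^N\Theta_{i_ti_{t+1}}.$$
- Fixed-share(α) has $\Theta_{ii}=1-\alpha$ and $\Theta_{ij}=\alpha/(n-1)$ for $i\ne j$. Its loss is $L_T(\alpha)$.

From here on, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

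## Related Work

- Tracking experts:
  - Fixed-share is due to [Herbster and Warmuth, 1998].
  - The comparison with α\*, the statistic β\*, and identities (1) and (2) below are due to [Monteleoni and Jaakkola, 2003].
  - Later work gives upper bounds and algorithms [de Rooij and van Erven, 2009], [Koolen and de Rooij, 2013], and worst-case adaptive regret [Adamskiy et al., 2016]. We know of no improvement to the curvature lower bound.
  - Lower bounds valid on every sequence are known for regularized leaders against a fixed action [Guzmán et al., 2021].
- Sums along Markov chains:
  - Bernstein inequalities such as those of [Paulin, 2015] control exponential moments in a range limited by the mixing rate.
  - For uniformly elliptic inhomogeneous chains, the log-moment generating function and the cumulants are controlled by the true variance [Dolgopyat and Sarig, 2023], [Dolgopyat and Hafouta, 2023]. These results are the closest to Theorem 1. Their constants depend on the ellipticity in an unspecified way, and for our problem that dependence is the dependence on $n$.
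- Ideas we borrow:
  - martingale decomposition [Sethuraman and Varadhan, 2005];
  - cutting time into blocks by variance [Dolgopyat and Hafouta, 2023];
  - zero-free regions and invariant complex cones [Lee and Yang, 1952], [Rugh, 2010].

## Regret

Let α\* be a global minimizer of $L_T$, and assume $0<\alpha^*<1$. For $0<\alpha<1$ write
$$R(\alpha)=L_T(\alpha)-L_T(\alpha^*),\qquad U(\alpha)=N\,D(\alpha^*\|\alpha),$$
$$\Delta=\log\frac{\alpha}{1-\alpha}-\log\frac{\alpha^*}{1-\alpha^*},\qquad \beta^*=\frac{\alpha^*(1-\alpha^*)}{N}\,L_T''(\alpha^*).$$

Let $Q$ be the posterior over paths under α\*, and let $K$ count the switches of a path. Then
$$e^{-R(\alpha)}=\Big(\frac{1-\alpha}{1-\alpha^*}\Big)^N E_Q\,e^{\Delta K}.$$
Differentiating twice at α\* gives
$$E_QK=N\alpha^*,\qquad \operatorname{Var}_QK=(1-\beta^*)N\alpha^*(1-\alpha^*).\tag{1}$$
Consequently
$$R(\alpha)=U(\alpha)-\log E_Q\,e^{\Delta(K-E_QK)}.\tag{2}$$

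## Technique for Regret Bounds

- By (2), we need an upper bound on an exponential moment of $K$.
- The earlier lower bound allows every law of $K$ satisfying (1). Its extremal law puts mass of order $1/T$ on $K=0$ or $K=N$.
- A posterior has more structure. It is a Markov chain in which two paths can exchange their futures at a bounded cost.

**Theorem 1.** *Let $X_1,\dots,X_T$ be a finite-state Markov chain with any initial law and kernels $p_t$. Let $F=\sum_tf_t(X_t,X_{t+1})$. Suppose that $\omega>0$ and $\Lambda\ge0$ satisfy, for all $t,i,j,k,l$,*
$$|f_t(i,k)-f_t(j,l)|\le\omega,$$
$$\big(f_t(i,k)-f_t(j,l)\big)^2\,p_t(i,k)\,p_t(j,l)\le\Lambda\,p_t(i,l)\,p_t(j,k).\tag{3}$$

*(a) Then*
$$\log Ee^{F-EF}\le e^{C(1+\omega)}(1+\Lambda)\operatorname{Var}F.$$

*(b) Put $r=1/(8(\omega+\sqrt\Lambda))$. The function $\log Ee^{\zeta(F-EF)}$ is analytic on $|\zeta|\le r$. For $m\ge2$, its coefficient of $\zeta^m$ has modulus at most $Cr^{2-m}\operatorname{Var}F$.*

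Theorem 3 will show that the linear dependence on Λ in (a) is optimal.

## A Lower Bound for n Experts

Define
$$\kappa=\begin{cases}1,&n=2,\\[2pt] \min\Big\{1,\dfrac{\alpha^*}{(n-1)(1-\alpha^*)}\Big\},&n\ge3,\end{cases}\qquad\qquad \rho=\sqrt{\frac{\beta^*\kappa}{\kappa+1-\beta^*}}.$$

**Theorem 2.** *Consider any sequence with $0<\alpha^*<1$.*

*(a) For every $\alpha\in(0,1)$,*
$$R(\alpha)\ge\Big[1-e^{C(1+|\Delta|)}\Big(1+\frac{\Delta^2}{\kappa}\Big)(1-\beta^*)\Big]U(\alpha).$$

*(b) If $\beta^*>0$ and $|\Delta|\le\rho$, then*
$$|R(\alpha)-\beta^*U(\alpha)|\le C\,\frac{|\Delta|}{\rho}\,\beta^*U(\alpha).$$

- By (a), $R/U\to1$ as $\beta^*\to1$ for fixed $n$ and fixed distinct rates, uniformly in $T$.
- By (b), any positive curvature forces regret at least $\beta^*U/2$ for $|\Delta|\le c\rho$. Given $n$, α\* and β\*, this radius does not depend on $T$.

## Matching Sequences

**Theorem 3.** *Fix $n\ge2$ and $\alpha_0,\alpha\in(0,1)$. Define Δ and κ with $\alpha_0$ in place of α\*, and suppose $0<|\Delta|\le1$. There is $\beta_0\in(0,1)$ with*
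$$\beta_0\ge\frac{c\,\Delta^2}{\kappa+\Delta^2},\qquad 1-\beta_0\le\frac{C\kappa}{\kappa+\Delta^2},\tag{4}$$
*such that for every $\lambda\in(0,1]$ there are sequences, one for each large $T$, with*
$$\alpha^*\to\alpha_0,\qquad 1-\beta^*\to\lambda(1-\beta_0),\qquad R(\alpha)=(1-\lambda)N\,D(\alpha_0\|\alpha)+O(1).$$
*The $O(1)$ term may depend on the fixed parameters.*

- On these sequences $1-R/U\to\lambda$. By (4), λ is at least $c(1+\Delta^2/\kappa)$ times the limit of $1-\beta^*$. So for $|\Delta|\le1$, the correction term of Theorem 2(a) is optimal up to an absolute constant.
- At $\lambda=1$ the regret is bounded, while (4) gives $\rho\ge c|\Delta|$ in the limit. So the radius in Theorem 2(b) has the optimal order.
- For fixed rates in this range, κ is of order $1/n$. Hence no condition $\beta^*\ge b$, with $b<1$ independent of $n$, forces unbounded regret.

## An Exact Bound for Two Experts

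**Theorem 4.** *Let $n=2$ and $0<\alpha^*<\alpha<1$. Put $q=(1-\beta^*)\alpha^*/2$ and $w=(1-\alpha^*)/(1-q)$. On every sequence,*
$$\frac{R(\alpha)}N\ge-(1-w)\log\frac\alpha{\alpha^*}-\frac w2\log\Big[q\Big(\frac\alpha{\alpha^*}\Big)^2+(1-q)\Big(\frac{1-\alpha}{1-\alpha^*}\Big)^2\Big].\tag{5}$$
*Conversely, let $\alpha^*,\beta^*\in(0,1)$ be given, with $q^{w/2}\le\alpha^*$ and $wN/2$ an integer. Then one sequence with these statistics gives equality for all $\alpha>\alpha^*$.*

- The condition $q^{w/2}\le\alpha^*$ holds once β\* is close enough to 1, independently of $T$.
- For $\alpha<\alpha^*$, replace both rates by their complements. This is valid because exchanging the two experts in even rounds turns $K$ into $N-K$.

## A Lower Bound for Transition Matrices

The talk accompanying [Monteleoni and Jaakkola, 2003] lists this case as unfinished. Suppose that Θ and a hindsight-optimal matrix Θ\* both have positive entries.

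- Let $N_i$ be the expected number of $t\le N$ with $i_t=i$, under the posterior for Θ\*.
- Put $U(\Theta)=\sum_iN_i\,D(\Theta_i^*\|\Theta_i)$.
- Let β\* be the largest number with $\nabla^2L_T(\Theta^*)\succeq\beta^*\nabla^2U(\Theta^*)$ along stochastic matrices.
- Let ω be the oscillation (maximum minus minimum) of $\log(\Theta_{ij}/\Theta^*_{ij})$.
- Let $\kappa_*=\min_{i,j,k,l}\Theta^*_{il}\Theta^*_{jk}/(\Theta^*_{ik}\Theta^*_{jl})$.

**Theorem 5.** *Under these assumptions, with $A=e^{C(1+\omega)}(1+\omega^2/\kappa_*)^2$,*
$$\big[1-A(1-\beta^*)\big]U(\Theta)-A\;\le\;L_T(\Theta)-L_T(\Theta^*)\;\le\;U(\Theta).$$

## Summary and Future Work

- For $|\Delta|\le1$, we have found the order of the largest asymptotic gap between the regret and its upper bound, as a function of $n$, the two rates and a lower bound on β\*.
- For two experts and high curvature, the least possible regret is known exactly.
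- The absolute constants in Theorems 1 and 2 are large, and we have not optimized them.
- We do not claim that the dependence on large $|\Delta|$ in Theorem 2, or on $\kappa_*$ in Theorem 5, is optimal.

## Proof Details

### Proof of Theorem 1

Let $A$ and $B$ be independent chains with kernels $p_t$, and put
$$d_t=f_t(A_t,A_{t+1})-f_t(B_t,B_{t+1}).$$
Let $\mathcal A$ and $\mathcal B$ be events determined by $A$ and by $B$, respectively, up to time $t$. For any set $G$ of states, summing (3) gives
$$E[d_t^2;\ \mathcal A,\ \mathcal B,\ A_{t+1}\notin G,\ B_{t+1}\in G]\le\Lambda\,P(\mathcal A,\ A_{t+1}\in G)\,P(\mathcal B,\ B_{t+1}\notin G).\tag{6}$$

Let $m_t(i)$ be the expected sum of $f_t,\dots,f_N$ for the chain started at $i$ at time $t$, with $m_T=0$. Define
$$\xi_t(i,k)=f_t(i,k)+m_{t+1}(k)-m_t(i),\qquad v_t=E\,\xi_t(X_t,X_{t+1})^2.$$
The $\xi_t(X_t,X_{t+1})$ are martingale differences, so $\sum_tv_t\le\operatorname{Var}F$. Set
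$$\ell=2\omega+6,\qquad M=4\ell+2\omega+1,\qquad \eta=\frac{e^{-M}}8,\qquad v=\frac{\eta^3}{3(1+\Lambda)}.$$
Call a time interval $[t_0,t_1]$ *quiet* if $\sum_{t_0\le t<t_1}v_t\le v$. In Steps 1 and 2, all times lie in one quiet interval.

**Step 1: from some starting state, the partial sums follow a fixed curve.**

By averaging, there is a state $i_0$ such that the chain started at $i_0$ at time $t_0$ has second moments $w_t=E\xi_t^2$ summing to at most $v$. Start both $A$ and $B$ there, and put $D_t=\sum_{t_0\le t'<t}d_{t'}$.

Let $\mathcal E$ be the event that the partial sums of ξ stay in $[-1,1]$ along both chains. Kolmogorov's inequality gives $P(\mathcal E^c)\le2v$. On $\mathcal E$, each ξ along either chain has modulus at most 2, and telescoping gives
$$|D_t+m_t(A_t)-m_t(B_t)|\le2.$$

Let $\mathcal E_t=\mathcal E\cap\{|D_{t+1}|>2\omega+5\}$. On $\mathcal E_t$ we have $|m_t(A_t)-m_t(B_t)|>\omega+3$. The identity
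$$\xi_t(i,l)=\xi_t(j,l)+f_t(i,l)-f_t(j,l)+m_t(j)-m_t(i)$$
then shows that both exchanged increments, $\xi_t(A_t,B_{t+1})$ and $\xi_t(B_t,A_{t+1})$, exceed 1 in modulus. Apply (3) to each quadruple of states with this property and sum. This gives
$$E[d_t^2;\mathcal E_t]\le\Lambda\,P\big(|\xi_t(A_t,A_{t+1})|>1\big)^2\le\Lambda w_t^2.$$

By Minkowski's inequality, $Y=\sum_t|d_t|\mathbf 1_{\mathcal E_t}$ satisfies $\|Y\|_2\le\sqrt\Lambda\,v$. On $\mathcal E$ we have $\max_t|D_t|\le2\omega+5+Y$. Hence
$$P(\max_t|D_t|>\ell)\le2v+\Lambda v^2\le3v.$$

Fix a realization of $A$ for which the conditional probability is at most $3v$, and let $c_t$ be its values of $f_t$. Then $|f_t-c_t|\le\omega$ everywhere. Write $S_{t,t'}$ for the sum of the terms $f-c$ along a path between times $t$ and $t'$. We have shown that
$$P\big(\max_{t\le t'}|S_{t,t'}(B)|>2\ell\big)\le3v.\tag{7}$$

**Step 2: from every starting state, the partial sums follow that curve.**

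Let $G_t$ be the set of states from which, starting at time $t$,
$$P\big(\max_{t'\ge t}|S_{t,t'}|>2\ell\big)\le\eta.$$
Every state belongs to $G_{t_1}$. Keep $B$ as in Step 1, and let σ be the first time with $B_t\notin G_t$, or ∞ if there is none. The strong Markov property and (7) give $P(\sigma<\infty)\le3v/\eta$.

Start a new independent chain $A$ from any state at any time $t_*$. Let τ be the first time $t\ge t_*$ with $A_t\in G_t$, and put
$$Y'=\sum_{t\ge t_*}|d_t|\,\mathbf 1\{\tau>t+1,\ \sigma>t+1\}.$$
Minkowski's inequality, (6) and Cauchy–Schwarz give
$$\|Y'\|_2\le\sum_t\sqrt{\Lambda\,P(\tau=t+1)\,P(\sigma=t+1)}\le\sqrt{3\Lambda v/\eta}\le\eta.$$

Except with probability $3v+3v/\eta+\eta^2+\eta\le4\eta$, all of the following hold:

- every $|S_{t,t'}(B)|$ is at most $2\ell$;
- $\sigma=\infty$;
- $Y'\le1$;
- every $|S_{\tau,t'}(A)|$ is at most $2\ell$.

In that case $|S_{t_*,t}(A)|\le2\ell+1$ for $t<\tau$. The step into τ adds at most ω, and the remaining steps add at most $2\ell$. So from every state and starting time,
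$$P\big(\max_t|S_{t_*,t}|>M-\omega\big)\le4\eta.$$

Restart the sum each time it exceeds $M-\omega$ in modulus. Each overshoot is at most ω, so $P(|S_{t_0,t_1}|>mM)\le(4\eta)^m$ for every integer $m\ge1$. Thus, from every starting state,
$$Ee^{|S_{t_0,t_1}|}\le\sum_{m\ge0}e^{(m+1)M}(4\eta)^m=2e^M.\tag{8}$$

**Step 3: combining intervals.**

By (8) and Jensen's inequality, $|ES_{t_0,t_1}|\le M+1$ under the original chain. The centered sum over a quiet interval therefore has conditional exponential moment at most $e^{2M+2}$, whatever the starting state. A single centered step has exponential moment at most $e^\omega$.

Partition the steps greedily into groups. Each group is a maximal quiet interval, possibly empty, followed by one more step if any remains. Every group but the last has $\sum v_t>v$. Successive conditioning gives
$$\log Ee^{F-EF}\le(2M+2+\omega)\big(1+\operatorname{Var}F/v\big).$$

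To remove the 1, concatenate $m$ independent copies of the chain, joined by steps with $f=0$. The hypotheses still hold, and both the log-moment and the variance are multiplied by $m$. Divide by $m$ and let $m\to\infty$. This proves (a).

**Step 4: a zero-free disc.**

Replacing $F$ by $rF$, assume $\omega+\sqrt\Lambda\le1/8$. Let $\zeta=x+\mathrm iy$ with $|\zeta|\le1$. Let $g_t(i)$ be the expectation of $\exp(\zeta(f_t+\dots+f_N))$ from state $i$ at time $t$.

We show by backward induction that the numbers $g_t(i)$ are nonzero and have arguments in a common arc of length 1. This holds for $g_T=1$.

Write the arguments of $g_{t+1}(k)$ as a constant plus $\theta_k\in[0,1]$. The kernel
$$\tilde p(i,k)\propto p_t(i,k)\,e^{xf_t(i,k)}\,|g_{t+1}(k)|$$
satisfies (3) with $e^{2\omega}\Lambda$ in place of Λ. All nonzero summands of all the $g_t(i)$ have arguments in one arc of length $1+\omega<\pi$. So each $g_t(i)$ is nonzero, with an argument $\varphi_i$ in that arc.

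Draw $k\sim\tilde p(i,\cdot)$ and $l\sim\tilde p(j,\cdot)$ independently, and put $d=f_t(i,k)-f_t(j,l)$. Then $\sin(1-\varphi_i+\varphi_j)$ is a positive multiple of
$$E\sin(1-\theta_k+\theta_l-yd).$$

Let $\mathcal S=\{\theta_k>1/2\ge\theta_l\}$ and $p=P(\mathcal S^c)$. Off $\mathcal S$ the angle lies in $[3/8,17/8]$, so its sine exceeds $1/3$. On $\mathcal S$ the sine is at least $-|d|$. By (6) for $\tilde p$,
$$E[|d|;\mathcal S]\le\sqrt{e^{2\omega}\Lambda\,P(\theta_k\le1/2)\,P(\theta_l>1/2)}\le p/3.$$
The expectation of the sine is therefore nonnegative. Since $1-\varphi_i+\varphi_j\ge-\omega$, this gives $\varphi_i-\varphi_j\le1$ and completes the induction.

It follows that $Ee^{\zeta F}\ne0$, so $\psi(\zeta)=\log Ee^{\zeta(F-EF)}$ is analytic on the unit disc. By (a),
$$\operatorname{Re}\psi(\zeta)\le\psi(x)\le C\operatorname{Var}F.$$
Since $\psi(0)=0$, the Borel–Carathéodory inequality bounds each Taylor coefficient of ψ by twice the supremum of $\operatorname{Re}\psi$. Undoing the scaling proves (b). □

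### Proof of Theorem 2

For a positive matrix Θ, the posterior over paths is a Markov chain with kernels
$$p_t(i,k)=\frac{\Theta_{ik}h_t(k)}{\sum_l\Theta_{il}h_t(l)},\tag{9}$$
where $h_t(k)\ge0$ is the likelihood of rounds $t+1,\dots,T$ given $i_{t+1}=k$. The factors $h_t$ and the denominators are the same on both sides of (3). So it suffices to check (3) for Θ.

Take Fixed-share(α\*) and $f(i,k)=\mathbf 1\{i\ne k\}$. Relative to a stay, a switch has weight $z=\alpha^*/((n-1)(1-\alpha^*))$.

If $f(i,k)\ne f(j,l)$, we may assume $i=k$ and $j\ne l$. This pair of transitions has one switch. The exchanged pair $(i,l),(j,i)$ has one or two switches, and exactly one if $n=2$. Thus $K$ satisfies the hypotheses of Theorem 1 with $\omega=1$ and $\Lambda=1/\kappa$.

Put $I=N\alpha^*(1-\alpha^*)$ and $\psi(x)=\log E_Qe^{x(K-E_QK)}$. Regard $R$ and $U$ as functions of Δ. The function $U''=N\alpha(1-\alpha)$ has logarithmic derivative at most 1 in modulus, so
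$$\tfrac12e^{-|\Delta|}I\Delta^2\le U\le\tfrac12e^{|\Delta|}I\Delta^2.$$
Theorem 1(a), applied to $\Delta K$, and (1) give
$$0\le\psi(\Delta)\le e^{C(1+|\Delta|)}(1+\Delta^2/\kappa)(1-\beta^*)I\Delta^2.\tag{10}$$
With (2), this proves (a).

For (b), put $B=1+(1-\beta^*)/\kappa$, so that $\rho^2=\beta^*/B\le1$. Put $r_0=\sqrt\kappa/32$.

First suppose $r_0\le|\Delta|\le\rho$. We have $R-\beta^*U=(1-\beta^*)U-\psi$. By (10), each of these two nonnegative terms is at most
$$C(1-\beta^*)I\Delta^4/\kappa\le C\beta^*I\Delta^2(\Delta/\rho)^2,$$
which suffices.

For $|x|\le r_0$, Theorem 1(b) and Taylor expansion of $U$ give
$$R(x)=\tfrac12\beta^*Ix^2+a_3x^3+O(IBx^4),\qquad |a_3|\le CI\Big(1+\frac{1-\beta^*}{\sqrt\kappa}\Big)\le CI\sqrt B,$$
with absolute constants. We claim that $|a_3|\le C\beta^*I/\rho$.

- If $\rho\le r_0$, this follows from $R(\rho)\ge0$ and $R(-\rho)\ge0$, which hold because α\* is a global minimizer.
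- If $\rho>r_0$, then $\beta^*>1/1025$. Hence $\sqrt B\le C\sqrt{\beta^*B}=C\beta^*/\rho$.

Finally, $\beta^*U(x)=\frac12\beta^*Ix^2+O(\beta^*I|x|^3)$. Subtracting the two expansions proves (b) for $|\Delta|\le\min\{r_0,\rho\}$. □

### Proof of Theorem 3

Use the log-odds $u$ of the rate as the variable. Let $u_0$ and $u_1$ correspond to $\alpha_0$ and α. Let $J$ be the interval between them, of length $r=|\Delta|$. Put
$$z=\frac{e^u}{n-1},\qquad v(u)=\frac{e^u}{(1+e^u)^2}.$$
Up to an additive constant,
$$L_T=N\log(1+e^u)-\log\sum_s\phi(s)z^{K(s)}.$$

We specify the experts' weights, and unmentioned weights are zero. Rescaling a round changes no regret, so weights above 1 are harmless. A run of rounds with one positive weight each forces any chosen pattern of switches and stays.

**Step 1: a building block.**

We construct segments of $m$ steps that begin and end at expert 1. Their sums $\sum_s\phi(s)z^{K(s)}$ have logarithm $m\,g(u)+O(1)$. The error and its first two derivatives are bounded on compact sets of $u$ as $m\to\infty$.

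Write $V=g''$ and $G=V/v$. The construction will have these properties.

1. We have $g'(-\infty)=0$ and $g'(+\infty)=1$.
2. The function $G$ increases strictly up to a mode $\hat u$, and then decreases strictly.
3. For $x=|u-\hat u|\le1$,
$$|(\log G)'(u)|\ge\frac{cx}{\kappa+x^2},\qquad V(u)\asymp\frac{\kappa}{(\kappa+x^2)^{3/2}}.$$
4. The function $G$ depends continuously on a parameter ranging over an interval. The mode $\hat u$ lies left of $J$ at one end of that interval, and right of $J$ at the other.

Let $\kappa_0$ be a sufficiently small absolute constant.

*Case $\kappa\ge\kappa_0$.* Alternate rounds in which only expert 1 has positive weight with rounds in which experts 1 and 2 do. By choosing the weight of expert 2 we obtain, for any real $y$,
$$g(u)=\tfrac12\log(1+e^{2(u-y)}).$$
Then
$$V=\tfrac12\operatorname{sech}^2(u-y),\qquad(\log G)'=\tanh(u/2)-2\tanh(u-y).$$
Where $|\tanh(u-y)|\le3/4$, we have $(\log G)''\le-3/8$. Elsewhere $(\log G)'$ has the sign of $y-u$ and modulus at least $1/2$. In particular $|\hat u-y|<1$. Since $\kappa\asymp1$, all four properties follow.

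*Case $\kappa<\kappa_0$.* Here $n\ge3$, and κ is the value of $z$ at $u_0$. In the interior rounds, give expert 1 weight 1. Give weight $W$ to expert 2 in odd rounds and to expert 3 in even rounds, where $W\in[e^{-2}/\kappa,\ e^2/\kappa]$. A path can rest on expert 1, or collect the weights $W$ by switching at every step.

The sum over paths is the $(1,1)$ entry of the $m$-th power of
$$\begin{pmatrix}1&zW\\ z&zW\end{pmatrix}.$$
This matrix is positive, so the required expansion holds with $e^g$ its larger eigenvalue.

Put $\varepsilon=W^{-1/2}\asymp\sqrt\kappa$. Define $\theta,a,b,s$ by
$$a=\varepsilon e^\theta,\qquad b=\varepsilon e^{-\theta},\qquad s=a-b,\qquad 1/z=W(1+s).$$
The larger eigenvalue is $(1+a)/(1+s)$. Using $du/d\theta=-(a+b)/(1+s)$, we find
$$1-g'=\frac{a(1+s)}{(1+a)(a+b)},\qquad V=\frac{\varepsilon^2(1+s)P}{(1+a)^2(a+b)^3},\qquad P=2+4a+4a^2+s.$$
The first formula gives property 1. Since $-1<s<a$, we have $1\le P/(1+a)^2\le4$.

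With $k=(n-1)/W$, the function $v$ is proportional to $(1+s)/(1+k+s)^2$. Therefore
$$\frac{d\log G}{d\theta}=-3\tanh\theta+H,\qquad H=(a+b)\Big[\frac{1+3a}{(1+a)P}+\frac2{1+k+s}\Big]>0.$$
Consider this derivative on three ranges.

- For $\theta\le-2$, it exceeds 2.
- For $\theta\ge2$, use $(a+b)\tanh\theta=s\le a$ to get $H\tanh\theta\le\frac38+2$. The derivative is then below $-0.4$.
- On $[-2,2]$, both $H$ and $dH/d\theta$ are $O(\varepsilon)$, uniformly in $k$. For small $\kappa_0$, the derivative decreases there with slope at most $-0.1$.

So it has a unique zero $\hat\theta\in(0,2)$, and its modulus is at least $c\min\{1,|\theta-\hat\theta|\}$. This gives property 2. At the mode $1/z=W(1+O(\varepsilon))$, which gives property 4.

For $x\le1$ we have $1+s\asymp1$ and $a+b=\sqrt{s^2+4\varepsilon^2}\asymp\sqrt{\kappa+x^2}$. Hence $|d\theta/du|\asymp(\kappa+x^2)^{-1/2}$, and integration gives $|\theta-\hat\theta|\ge cx(\kappa+x^2)^{-1/2}$. Property 3 follows.

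**Step 2: making the two rates tie.**

Compare the barycenters on $J$ of the densities $V=Gv$ and $v$. Their difference is positive if $G$ increases on $J$, and negative if $G$ decreases on $J$. By property 4, we can choose the parameter so that they agree.

Put $\gamma=\int_Jv\big/\int_JV$ and $h=1-\gamma G$. Then $hv$ is orthogonal on $J$ to every affine function, so $h$ changes sign at least twice inside $J$. By property 2, its signs on the whole line are $+,-,+$. Both zeros, and $\hat u$, lie inside $J$.

Put $\gamma_1=\alpha_0-\gamma g'(u_0)$ and
$$\mathcal R(u)=\log(1+e^u)-\gamma g(u)-\gamma_1u+\text{const},\qquad \mathcal R(u_0)=0.$$
Then $\mathcal R'(u_0)=0$ and $\mathcal R''=hv$. Orthogonality gives $\mathcal R(u_1)=\mathcal R'(u_1)=0$. The signs of $h$ show that $\mathcal R>0$ everywhere except at $u_0$ and $u_1$. They also show that
$$-\gamma_1=\mathcal R'(-\infty)<0,\qquad 1-\gamma-\gamma_1=\mathcal R'(+\infty)>0.$$
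Thus γ, $\gamma_1$ and $1-\gamma-\gamma_1$ are valid fractions of time for the block, for forced switches and for forced stays.

**Step 3: the curvature.**

Let $\beta_0=h(u_0)\in(0,1)$. Let $y_1$ and $y_2$ be the zeros of $h$, with $y_1$ nearer to $u_0$.

The function $h(u)(y_2-u)v(u)$ integrates to zero on $J$ and changes sign only at $y_1$. Between $u_0$ and $y_1$ we have $0\le h\le\beta_0$. Since $v$ varies by a factor of at most $e$ on $J$,
$$\int_J|h(u)|\,|y_2-u|\,du\le C\beta_0r^2.$$

On one side of $\hat u$, the interval $J$ contains all points at distance between $r/4$ and $r/2$ from $\hat u$. There $\log(\gamma G)$ is monotone, with slope at least $cr/(\kappa+r^2)$ in modulus. So $|h|\ge cr^2/(\kappa+r^2)$ on a set of measure at least $r/8$. The integral is therefore at least $cr^4/(\kappa+r^2)$, which proves the first half of (4).

The second half is trivial if $r\le C_1\sqrt\kappa$, for a large absolute constant $C_1$. Otherwise property 3 gives
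$$\int_JV\ge c,\qquad \int_J|u-\hat u|\,V\le C\sqrt\kappa.$$
So $\hat u$ is within $C\sqrt\kappa$ of the common barycenter. That barycenter is at distance at least $r/(2e)$ from $u_0$, and so $|u_0-\hat u|\ge r/6$. Also $\gamma\le Cr\,v(u_0)$. Hence
$$1-\beta_0=\gamma V(u_0)/v(u_0)\le Cr\,V(u_0)\le C\kappa/r^2.$$

**Step 4: finite sequences.**

Use $\lambda\gamma N+O(1)$ steps of the block and $(\lambda\gamma_1+(1-\lambda)\alpha_0)N+O(1)$ forced switches. Fill the remaining steps with forced stays. Let $\mathcal D(u)$ be the divergence from $\alpha_0$ to the rate with log-odds $u$. Up to an additive constant,
$$L_T(u)=N\big[\lambda\mathcal R(u)+(1-\lambda)\mathcal D(u)\big]+e_T(u),\tag{11}$$
where $e_T$ and its first two derivatives are bounded on compact sets, uniformly in $T$.

Forced switches and forced stays each occupy a positive fraction of the steps. The derivative $L_T'(u)$ equals $Ne^u/(1+e^u)$ minus the posterior mean of $K$. So all minimizers lie in one compact set for large $T$. By (11), they converge to $u_0$ if $\lambda<1$, and approach $\{u_0,u_1\}$ if $\lambda=1$.

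In the latter case, append a fixed number of forced stays if $u_0<u_1$, or of forced switches if $u_0>u_1$. Each one favors $u_0$ over $u_1$ by a fixed positive amount. Enough of them outweigh $e_T$, so the minimizers converge to $u_0$, and the form (11) is preserved.

Now (11) gives the stated regret. It also gives, at the minimizer $u^*$,
$$\beta^*=\frac{L_T''(u^*)}{Nv(u^*)}\to\lambda\beta_0+1-\lambda.\qquad\square$$

Infinite losses are not essential here. For each $T$, replacing the zero weights by small positive ones perturbs the likelihood polynomial as little as desired.

Taking $\lambda=1$ and $F=\Delta K$, identities (1) and (2) with (4) show that $\log Ee^{F-EF}/\operatorname{Var}F$ is eventually at least $c(1+\Delta^2/\kappa)$. This is the optimality claimed after Theorem 1.

### Proof of Theorem 4

**Location of the zeros.** The polynomial $Z(z)=\sum_s\phi(s)z^{K(s)}$ is computed from the vector $(1,1)$ by alternately applying nonzero nonnegative diagonal matrices and the matrix $\begin{pmatrix}1&z\\z&1\end{pmatrix}$, and then adding the two coordinates. Consider the cone
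$$\{y\in\mathbb C^2\setminus\{0\}:\operatorname{Re}(y_1\bar y_2)\ge0\}=\{y\ne0:|y_1-y_2|\le|y_1+y_2|\}.$$

The matrix containing $z$ multiplies $y_1+y_2$ by $1+z$ and $y_1-y_2$ by $1-z$. If $\operatorname{Re}z>0$, it maps the cone into its interior. The diagonal matrices map the interior into the cone. Since $y_1+y_2\ne0$ on the cone, $Z$ has no zero with positive real part.

We can therefore write
$$E_Qx^K=\prod_{j=1}^N(1-p_j+p_jx),\qquad p_j\in\mathbb C,\quad|p_j-\tfrac12|\le\tfrac12,$$
using $p_j=0$ for missing degrees. By (1),
$$\sum_jp_j=N\alpha^*,\qquad\sum_jp_j(1-p_j)=N(1-\beta^*)\alpha^*(1-\alpha^*).\tag{12}$$

**The inequality.** Let $x=e^\Delta>1$. The function $\chi(y)=\frac12\log(1+y(x^2-1))$ has positive third derivative on $[0,1]$. Let
$$P(y)=a_0+a_1y+2a_2y(1-y)$$
agree with χ to first order at $q$, and in value at 1. The interpolation remainder has the sign of $(y-q)^2(y-1)$, so $\chi\le P$ on $[0,1]$.

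We claim that on the disc $|p-\frac12|\le\frac12$,
$$\log|1-p+px|\le a_0+a_1\operatorname{Re}p+a_2\operatorname{Re}\big(p(1-p)\big).$$
Both sides are harmonic there, since $1/(1-x)$ lies outside the disc. On the boundary, put $y=\operatorname{Re}p=|p|^2$. The two sides become $\chi(y)$ and $P(y)$, so the maximum principle proves the claim.

The law with mass $w$ at $q$ and mass $1-w$ at 1 has $Ey=\alpha^*$ and $E[2y(1-y)]=(1-\beta^*)\alpha^*(1-\alpha^*)$. Summing the claim over $j$ and using (12),
$$\log E_Qx^K\le N\big[wP(q)+(1-w)P(1)\big]=N\big[w\chi(q)+(1-w)\log x\big].$$
Substitution in the formula for $e^{-R}$ gives (5).

**Equality.** Use $wN/2$ two-step blocks that begin and end at expert 1. Choose the middle weights so that, under α\*, each block visits expert 2 with posterior probability $q$. Follow the blocks with $(1-w)N$ forced switches.

For every α, the quantity $(L_T(\alpha)-L_T(\alpha^*))/N$ then equals the right side of (5). The mean and variance of $K$ are those in (1), so α\* is a stationary point with curvature $\beta^*>0$.

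The derivative of the right side of (5) has the sign of a polynomial of degree at most two, and is negative near 0. Its signs on $(0,1)$ are therefore $-,+$ or $-,+,-$. So the global minimum is at α\* or at 1. The value at 1 is $\log\alpha^*-\frac w2\log q\ge0$, and hence α\* is a global minimizer. □

### Proof of Theorem 5

Assume $\Theta\ne\Theta^*$, and let $Q$ be the posterior for Θ\*. Call a matrix $h$ *centered* if $\sum_j\Theta^*_{ij}h_{ij}=0$ for every $i$. Put
$$H=\sum_th_{i_ti_{t+1}},\qquad\|h\|^2=\sum_{i,j}N_i\Theta^*_{ij}h_{ij}^2.$$

Differentiate along $\Theta^*_{ij}(1+xh_{ij})$ at $x=0$. Optimality gives $E_QH=0$ for every centered $h$. So the expected number of transitions from $i$ to $j$ is $N_i\Theta^*_{ij}$. The second derivatives of $U$ and $L_T$ are $\|h\|^2$ and $\|h\|^2-\operatorname{Var}_QH$. Thus $0\le\beta^*\le1$ and
$$\operatorname{Var}_QH\le(1-\beta^*)\|h\|^2.\tag{13}$$

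Let $f_{ij}=\log(\Theta_{ij}/\Theta^*_{ij})$ and $F=\sum_tf_{i_ti_{t+1}}$. Then $E_QF=-U$, so the regret equals $U-\log E_Qe^{F-E_QF}$. Jensen's inequality gives the upper bound. By (9), Theorem 1 applies with $\Lambda=\omega^2/\kappa_*$. It remains to bound $\operatorname{Var}_QF$.

Put $D_i=D(\Theta_i^*\|\Theta_i)$. The matrix $h_{ij}=f_{ij}+D_i$ is centered. We have
$$D_i=\int_0^1(1-x)\operatorname{Var}_x(f_{i\cdot})\,dx,$$
where the variance is under the row $\Theta_i^*$ tilted by $e^{xf_{i\cdot}}$. The tilted density is at least $e^{-\omega}$. Hence $D_i\le\omega^2$ and $\|h\|^2\le2e^\omega U$.

By the inequality of [Hopf, 1963], applying Θ\* to a vector multiplies its oscillation by at most $(1-\sqrt{\kappa_*})/(1+\sqrt{\kappa_*})$. Let $\bar D\ge0$ be the mean of $D$ under the stationary law of Θ\*. Summing the series $\sum_m(\Theta^*)^m(D-\bar D)$ and adding a constant gives a vector $g$ with
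$$g-\Theta^*g=D-\bar D,\qquad0\le g\le\Gamma:=\omega^2/\sqrt{\kappa_*}.$$

The matrix $h'_{ij}=g_j-(\Theta^*g)_i$ is centered. Since $(\Theta^*g)_i^2\ge g_i^2-2\Gamma D_i$,
$$\|h'\|^2\le\sum_iN_i\big[(\Theta^*g^2)_i-g_i^2\big]+2\Gamma U=E_Q\big[g_{i_T}^2-g_{i_1}^2\big]+2\Gamma U\le\Gamma^2+2\Gamma U.$$

Let $H'$ be the path sum of $h'$. Then $F=H-H'+g_{i_T}-g_{i_1}-N\bar D$, so (13) gives
$$\operatorname{Var}_QF\le6(e^\omega+\Gamma)(1-\beta^*)U+6\Gamma^2.$$
Finally, $\Gamma\le\omega^2/\kappa_*$ and $\Gamma^2\le e^{2\omega}\omega^2/\kappa_*$. Theorem 1(a) completes the proof. □

## Comparison of Lower Bounds

- For $\alpha>\alpha^*$, the bound of [Monteleoni and Jaakkola, 2003] evaluates (2) at a two-point law. Its mass at $K=N$ is
$$q_1=\Big[1+\frac{N(1-\alpha^*)}{(1-\beta^*)\alpha^*}\Big]^{-1}.$$
- Keeping only that atom shows that their bound is at most
$$\log(1/q_1)-N\log(\alpha/\alpha^*).$$
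For fixed rates, it can be positive only if $1-\beta^*$ is exponentially small in $T$. The case $\alpha<\alpha^*$ is symmetric.
- For fixed rates, Theorem 2 only needs $1-\beta^*$ to be below a constant multiple of $1/n$, whatever the horizon.
- As an example, take $n=2$, $\alpha^*=1/2$, $\alpha=3/4$ and $\beta^*=0.9$.
  - The upper bound is about $0.144N$.
  - The earlier lower bound is negative for every $N\ge12$.
  - Theorem 4 gives about $0.111N$, and its value is attained for infinitely many $N$.
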